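# Spectrum Access through Threats: A Short Proof that the Primary User Leads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khalil and Ekici studied a game in which a primary user chooses its transmit power while a secondary user splits its time between transmitting and eavesdropping. Their main theorem, for two users with known channel gains and linear costs, says that the secondary user accepts the role of Stackelberg follower. We give a short proof that computes no Nash equilibrium and treats strong and weak eavesdroppers, and pure and mixed equilibria, together. We recover their near-optimal strategies for the leader. We then show that, compared with Nash play, neither user loses when the primary user leads, and the primary user cannot gain by following. One boundary case needs qualification. If the power at which the secondary user breaks even equals the primary user's ideal power, leading may cost the primary user an arbitrarily small amount. If both also equal the power cap, the Nash equilibrium used as a threat must be chosen suitably. Examples show that these qualifications are necessary and that ties can occur.

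**Index Terms:** Cognitive radio, Stackelberg games, physical layer security, monotone best responses, endogenous timing.

## I. Introduction

In a cognitive radio network, an unlicensed secondary user (SU) seeks access to the band of a licensed primary user (PU). Khalil and Ekici [1] observed that SU can obtain access by a threat. When interference makes transmission unprofitable, SU listens instead, and this reduces the secrecy rate of PU. It may then pay PU to lower its power until SU prefers to transmit.

The main result of [1] is its Theorem 3: SU agrees to follow, and play ends at an explicit, approximately optimal Stackelberg strategy of PU. The proof there first locates the inflection point of PU's utility and solves a quadratic equation for the best response. It then lists the Nash equilibria, in three cases for a weak eavesdropper and five for a strong one. Finally, it compares both Stackelberg games with these lists. We know of no other proof of the theorem.

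The question of who moves first has a long history in economics. Hamilton and Slutsky [2] let the players announce when they will move and related the result to the slopes of the reaction curves. Amir [3] showed that such predictions also require each utility to be monotone in the rival's action. Amir and Grilo [4] used order arguments to dispense with concavity and uniqueness in quantity duopoly. Our approach is in this tradition, and our Lemma 1 is the standard increasing-differences argument of Topkis [5]. A comparison of pure equilibria does not suffice here, because the game may have no pure Nash equilibrium and a leader's optimum may be unattained. The advantage of leadership over Nash play is studied in general by von Stengel and Zamir [6]. The device of stopping just short of the follower's indifference point, used in [1] and below, is familiar from inspection games [7].

Our contribution is to show that the classification of equilibria is unnecessary. First, we extract from an arbitrary equilibrium only SU's mean transmission time and the smallest and largest powers used by PU. Then we compare both Stackelberg games with the equilibrium through these three numbers. The proof uses no result of [1] and no external theorem. It also covers the strong-eavesdropper case, whose proof is omitted in [1, Lemma 4]. Some supporting statements of [1] are false if read literally, because of ties, boundary cases and the scaling of $\epsilon$. We prove corrected forms and show that the corrections are needed. The hidden-channel, multiuser and general-cost extensions in [1] are not considered.

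Section II fixes the model and the solution concepts. Section III gives the two facts that we need about simultaneous play. Section IV proves the theorem, and Section V concludes.

## II. Background

### A. Channel Model and Utilities

Let $C(z)=\frac12\log_2(1+z)$ and $[z]^+=\max\{z,0\}$. In the game $\mathcal G$ of [1], PU picks a power $P\in[0,M]$, where $M=P_0^{\max}$. SU picks the fraction $\alpha\in[0,1]$ of time in which it transmits, and eavesdrops for the remainder. The utilities of PU and SU are [1, Eqs. (13), (14)]

$$
u_0(P,\alpha)=C(aP)-(1-\alpha)C(bP)-\gamma P,
$$

$$
u_1(P,\alpha)=\alpha h(P),\qquad h(P)=C\!\left(\frac{cP_1^{\max}}{1+aP}\right)-\beta .
$$

The gains $a,b,c$, the costs $\gamma,\beta$ and the power limits $M,P_1^{\max}$ are arbitrary positive constants known to both users. The number $h(P)$ has the sign of $Q-P$, where

$$
Q=\frac1a\left(\frac{cP_1^{\max}}{2^{2\beta}-1}-1\right).
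$$

For PU, we have $u_0(0,\alpha)=0$ and

$$
u_0(P,\alpha)-u_0(P,\alpha')=(\alpha-\alpha')\,C(bP). \tag{1}
$$

Thus $u_0$ increases with $\alpha$, strictly so when $P>0$.

Write $F=u_0(\cdot,1)$ and $G=u_0(\cdot,0)$. The function $F$ is strictly concave, with $F'<a$. It has a unique maximizer $p_1$ on $[0,M]$ and is strictly increasing on $[0,p_1]$. The function $G$ also has a unique maximizer $p_0$: it is strictly concave if $a>b$, while $p_0=0$ if $a\le b$. In the notation of [1], $p_0=P^*(0)$ and $p_1=P^*(1)$.

### B. Solution Concepts

Let $D_0(\alpha)$ and $D_1(P)$ be the sets of best responses of PU and SU. A *Nash equilibrium* (NE) is a pair of independent, possibly mixed, strategies, each optimal against the other. One exists because the utilities are continuous and the action sets are compact [8], although none of our comparisons relies on this fact.

As in [1], a leader evaluates an action by the utility it guarantees:

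$$
w_0(P)=\min_{\alpha\in D_1(P)}u_0(P,\alpha),\qquad
w_1(\alpha)=\min_{P\in D_0(\alpha)}u_1(P,\alpha).
$$

**Definition 1.** Put $\bar u_0=\sup w_0$. A power $P$ is an *$\epsilon$-SEP* (an $\epsilon$-Stackelberg strategy with PU leading) if $w_0(P)\ge\bar u_0-\epsilon$. An *$\epsilon$-SES* is defined in the same way from $w_1$, and an *SES* is a maximizer of $w_1$. A leader's strategy *dominates* an NE if the follower, responding optimally, receives at least its utility at that NE.

In [1], the statement that SU accepts to follow is justified by PU's threat to revert to an NE. We make this precise with the announcement game of [2].

**Definition 2.** Fix an NE and a leader's strategy for each user. In the *role game*, both users announce "lead" or "follow". If the announcements agree, the NE is played. Otherwise, the user who announced "lead" plays its leader's strategy and is credited with its guaranteed utility, and the other user responds optimally.

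We allow SU any leader's strategy with $w_1(\alpha)\ge0$. Since $w_1(0)=0$, this includes every SES. If no SES exists, then $\sup w_1>0$, and it includes every $\epsilon$-SES with small $\epsilon$.

## III. The Nash Game

We first show that more transmission by SU never lowers the power that PU chooses.

**Lemma 1.** *If $\alpha>\alpha'$, $P\in D_0(\alpha)$ and $P'\in D_0(\alpha')$, then $P\ge P'$. In particular, every best response of PU lies in $[p_0,p_1]$.*

*Proof.* Add the inequalities $u_0(P,\alpha)\ge u_0(P',\alpha)$ and $u_0(P',\alpha')\ge u_0(P,\alpha')$. By (1), the result is $(\alpha-\alpha')\bigl(C(bP)-C(bP')\bigr)\ge0$. ∎

From now on, fix an arbitrary NE. Let $u_0^*,u_1^*$ be its expected utilities, $x$ the mean of SU's strategy, and $S$ the closed support of PU's strategy.

**Lemma 2.** *We have $S\subseteq D_0(x)$, $u_0^*=\max_P u_0(P,x)$ and $u_1^*\ge0$. Moreover:*

- *(a) if $x>0$, then $\min S\le Q$;*
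- *(b) if $x<1$, then $\max S\ge Q$ and $u_1^*=0$.*

*Proof.* Both utilities are affine in $\alpha$. Hence PU is responding optimally to $x$, and $x$ maximizes $\alpha\,\mathbb E[h(P)]$ over $[0,1]$, with maximum value $u_1^*\ge0$. If $x>0$, then $\mathbb E[h(P)]\ge0$, so $h$ is not negative throughout $S$. If $x<1$, then $\mathbb E[h(P)]\le0$, so $h$ is not positive throughout $S$, and $u_1^*=0$. ∎

## IV. The Stackelberg Game

We begin with PU as leader. It can tolerate eavesdropping and use $p_0$, or it can stay below the threshold $Q$. For $\delta\ge0$, put

$$
t_\delta=\min\{p_1,[Q-\delta]^+\}.
$$

For $\delta>0$, let $s_\delta$ be whichever of $p_0$ and $t_\delta$ has the larger value of $w_0$, with $p_0$ chosen in a tie.

**Lemma 3.** *The power $s_\delta$ is an $\epsilon$-SEP whenever $0<\delta\le\epsilon/a$. For all sufficiently small $\delta>0$,*

$$
s_\delta=
\begin{cases}
p_0, & Q\le0,\\
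\text{the better of } p_0 \text{ and } Q-\delta, & 0<Q<p_0,\\
Q-\delta, & Q>0,\ \ p_0\le Q\le p_1,\\
p_1, & p_1<Q.
\end{cases} \tag{2}
$$

*Proof.* SU responds with $\alpha=1$ below $Q$ and with $\alpha=0$ above $Q$, and is indifferent at $Q$. So $w_0(P)=F(P)$ for $P<Q$, and $w_0(P)=G(P)$ for $P\ge Q$. Since $F$ increases up to its maximum at $p_1$,

$$
F(P)\le F(t_0)\quad\text{whenever } P\le Q. \tag{3}
$$

Hence $\bar u_0\le\max\{G(p_0),F(t_0)\}$. On the other hand, $w_0(p_0)\ge G(p_0)$. Also $w_0(t_\delta)=F(t_\delta)$, because $t_\delta<Q$ or $t_\delta=0$. As $0\le t_0-t_\delta\le\delta$ and $F'<a$, we obtain

$$
w_0(s_\delta)\ge\max\{G(p_0),\,F(t_0)-a\delta\}\ge\bar u_0-a\delta. \tag{4}
$$

It remains to read off (2). In the first row, $w_0=G$. In the middle rows, $t_\delta=Q-\delta$ and $w_0(t_\delta)\to F(Q)$ as $\delta\to0$. In the third row this limit exceeds $w_0(p_0)$, which equals $F(p_0)$ if $p_0<Q$ and $G(Q)$ if $p_0=Q$. In the last row, $t_\delta=p_1$ is the unique maximizer of $w_0$. ∎

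For $a\ge b$, formula (2) is the strategy of [1, Lemma 3]. For $a<b$ we have $p_0=0$, and it is the strategy of [1, Lemma 4]. We next compare it with the NE.

**Lemma 4.** *For all sufficiently small $\delta>0$, the strategy $s_\delta$ dominates the NE. Moreover, $w_0(s_\delta)\ge u_0^*$ if $Q\ne p_1$, and $w_0(s_\delta)\ge u_0^*-a\delta$ if $Q=p_1$.*

*Proof.* As follower, SU can always secure $0$ by choosing $\alpha=0$. So dominance holds whenever $u_1^*=0$.

Suppose $x<1$, so that $u_1^*=0$. Let $P=\min S$, so that $u_0^*=u_0(P,x)$. If $x=0$ or $P=0$, then $u_0^*=G(P)\le G(p_0)$. Otherwise $0<P\le Q$ by Lemma 2(a), and (1) and (3) give $u_0^*<F(P)\le F(t_0)$. In both cases, (4) yields $w_0(s_\delta)\ge u_0^*$ for small $\delta$.

Suppose $x=1$. Then the NE is $(p_1,1)$, and $p_1\le Q$ by Lemma 2(a). If $p_1<Q$, this is also the outcome of $s_\delta$. If $p_1=Q$, then $u_1^*=0$ and $u_0^*=F(t_0)$, and (4) applies. ∎

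Now let SU lead. It cannot profit by transmitting more than in the NE, and transmitting less cannot help PU.

**Lemma 5.** *Let $\alpha\in[0,1]$ and $P\in D_0(\alpha)$.*

- *(a) If $u_1(P,\alpha)\ge0$, then $u_0(P,\alpha)\le u_0^*$, except possibly when $P=Q=p_1=M$. In that case $(P,\alpha)$ is itself an NE.*
- *(b) If $w_1(\alpha)>u_1^*$, then either $u_0(P,\alpha)<u_0^*$ or both of these utilities are zero.*

*Proof.* By Lemmas 1 and 2(b),

$$
\alpha>x\quad\Longrightarrow\quad P\ge\max S\ge Q. \tag{5}
$$

(a) Suppose $u_0(P,\alpha)>u_0^*$. Since $u_0^*\ge u_0(P,x)$, identity (1) gives $\alpha>x$ and $P>0$. Now $u_1(P,\alpha)\ge0$ forces $P\le Q$, so $P=\max S=Q$ by (5). Thus $P$ maximizes both $u_0(\cdot,\alpha)$ and $u_0(\cdot,x)$. By (1) their derivatives at $P$ differ, so $P$ is not an interior point. Hence $P=M$, and $p_1=M$ by Lemma 1. Since SU is indifferent at $Q$, the pair $(P,\alpha)$ is an NE.

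(b) Here $u_1(P,\alpha)>0$, so $P<Q$, and $\alpha\le x$ by (5). Also $w_1(x)\le u_1^*$, because $u_1^*$ is an average of $u_1(\cdot,x)$ over $S\subseteq D_0(x)$. So $\alpha<x$, and $u_0(P,\alpha)\le u_0(P,x)\le u_0^*$. The first inequality is strict unless $P=0$, in which case $u_0(P,\alpha)=0$. ∎

We can now prove Theorem 3 of [1].

**Theorem 1.** *Let $\epsilon>0$ and fix any NE of $\mathcal G$, pure or mixed. For all sufficiently small $\delta>0$, the strategy $s_\delta$ in (2) is an $\epsilon$-SEP and dominates this NE.*

*Form the role game from this NE, the strategy $s_\delta$, and any $\alpha$ with $w_1(\alpha)\ge0$. If $Q=p_1=M$, take the NE to be $(M,1)$. Then SU accepts to follow and the outcome is that of $s_\delta$, in the following sense.*

1. *"Lead" is a best response of PU to either announcement of SU.*
2. *"Follow" is a best response of SU to "lead".*
3. *Every best response of SU to "lead" gives both users the utilities they receive under $s_\delta$.*

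*If $Q=p_1$, the assertions about PU's utility hold up to $\epsilon$. Otherwise they are exact.*

*Proof.* The first paragraph and assertion 2 follow from Lemmas 3 and 4.

If SU announces "follow", assertion 1 is the bound on $w_0(s_\delta)$ in Lemma 4. If SU announces "lead", it is Lemma 5(a). In the exceptional case of that lemma, the NE $(M,1)$ already gives PU the global maximum of $u_0$.

For assertion 3, suppose that SU is indifferent, so that it receives exactly $u_1^*$ under $s_\delta$. If $u_1^*>0$, then $x=1$ and $p_1<Q$, and both announcements lead to $(p_1,1)$. If $u_1^*=0$, then $s_\delta\ge Q$, so

$$
w_0(s_\delta)=G(s_\delta)\le u_0(s_\delta,x)\le u_0^*.
$$

Lemma 4 supplies the reverse inequality. ∎

The following remarks are not part of the proof. They explain where our statements differ from those of [1], and why they must. In the examples, any $Q>-1/a$ can be obtained by adjusting $c$, without changing $u_0$.

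**Remark 1 (Ties).** Lemma 5 of [1] asserts that no SES dominates the NE. Dominance is defined by a weak inequality, so this fails when $Q<0$: the pair $(p_0,0)$ is then both the NE and the SES outcome.

SU can even gain strictly at no cost to PU. Take $a=M=1$, $b=3$, $\gamma=1/18$ and $0<Q<1$. The function $u_0(\cdot,5/9)$ vanishes at $0$ and $1$. Its second derivative is

$$
\frac1{\ln4}\left(\frac4{(1+3P)^2}-\frac1{(1+P)^2}\right),
$$

which is positive on $[0,1)$. So $D_0(5/9)=\{0,1\}$. By Lemma 1, PU responds with $0$ to $\alpha<5/9$ and with $1$ to $\alpha>5/9$. There is therefore no pure NE. A mixed NE with utilities $(0,0)$ arises when $\alpha=5/9$ and PU randomizes over $\{0,1\}$ so that $\mathbb E[h(P)]=0$. Any $\alpha$ slightly below $5/9$ is an $\epsilon$-SES, with utilities $(0,\alpha h(0))$. Thus the second alternative in Lemma 5(b) does occur. The threat in Theorem 1 requires only that PU not gain by following.

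**Remark 2 (The boundary $Q=p_1$).** If $Q=p_1>0$, then $(p_1,1)$ is an NE, and PU's utility there exceeds every value of $w_0$. So the loss of up to $\epsilon$ cannot be avoided.

Suppose further that $a>b$, that $\gamma$ is small enough to give $p_0=p_1=M$, and that $Q=M$. Then every pair $(M,\alpha)$ is both an NE and an SES outcome. PU strictly prefers the SES outcome $(M,1)$ to the NE $(M,0)$. So the NE used as the threat must be specified in this case.

**Remark 3 (Scaling).** In [1], the same symbol $\epsilon$ denotes the reduction in power and the loss in utility. The two must be distinguished. If $a<b$, $0<Q<p_1$ and $F'(Q)>1$, concavity gives $w_0(Q-\epsilon)<F(Q)-\epsilon=\bar u_0-\epsilon$ for $0<\epsilon\le Q$. The condition $\delta\le\epsilon/a$ repairs this without changing the family of strategies.

## V. Conclusion

For the two-user eavesdropping game with known gains and linear costs, the order of play can be determined without solving the simultaneous game. At any Nash equilibrium, either SU earns nothing or PU already operates at its ideal point, so SU has no reason to refuse to follow. Monotonicity of PU's best responses shows that SU can profit from leading only by eavesdropping more, which cannot benefit PU. Together with the explicit leader's strategy, these observations give the theorem of Khalil and Ekici, with the qualifications that are unavoidable when $Q=p_1$.
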